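# A Short Proof of Day's Characterization of Authentic Cluster Methods Based on Connectivity

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Let $P$ be a set of $p\geqslant2$ objects whose similarities are recorded by a graph. A cluster is authentic if it is still formed after all lines not lying inside it are erased. Day showed that the flat cluster methods based on minimum degree $k$, on $k$-line-connectivity, and on $k$-point-connectivity form only authentic clusters exactly when $k\leqslant2$ or $p\leqslant k+2$. I give a self-contained proof in which one argument covers both ranges of the parameters, all three families, and the $B_k$ methods of Jardine and Sibson. The argument uses three elementary conditions on the underlying graph property and no theorem about connectivity.

## 1. INTRODUCTION AND SUMMARY

Throughout, $P$ is a finite set of $p\geqslant2$ points, $k$ is a positive integer, and $\mathcal G(P)$ is the set of simple undirected graphs on $P$. A flat cluster method in the sense of Jardine and Sibson [8, 10] first adds lines to a graph and then reports the cliques of the enlarged graph as clusters. A cluster may therefore owe its existence to lines that lie outside it. Day [6] called such a cluster specious, and called a method authentic if it never forms one. His main result [6, Theorem 2] is that each of the methods $\delta_k$, $\lambda_k$, and $\kappa_k$ is authentic if and only if $k\leqslant2$ or $p\leqslant k+2$. He noted that the same holds for $B_k$.

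Day treats the two authentic ranges separately. For $k\leqslant2$ he asserts, without argument, that a cluster which is neither complete nor suitably connected in the original graph shares at least two points with another cluster of at least $k+2$ points. He then uses the connectivity of their union to reach a contradiction. For $p\leqslant k+2$ he counts the points of a noncomplete subgraph with the relevant property. Day also cites a general characterization of authentic flat cluster methods in a technical report [5], which I have not seen.

Another approach to small $k$ is to describe the enlarged graph explicitly, one method at a time. The $B_2$ transformation, for instance, is now studied as $K_4$-bootstrap percolation. Its authenticity follows from the clique process of Balogh, Bollobás, and Morris [2], in which subgraphs are repeatedly merged in pairs and triples; see also Kolesnik [9, Sec. 2]. A notion close to authenticity appears under the name *excisiveness* in the work of Carlsson and Mémoli [3] and of Agdur [1]. Culbertson et al. [4] observe that clustering by maximal $k$-line-connected subgraphs is excisive, but they take those subgraphs in the original graph, which gives a method different from $\lambda_k$.

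The proof given here keeps Day's idea that a specious cluster overlaps a large complete set, and it keeps his example for the converse. It simplifies the rest in two ways. First, the overlapping set is obtained directly from the minimality of the enlarged graph, by deleting the lines that the cluster cannot generate for itself. This requires no induction and no description of the clusters. Second, a single pair of nonadjacent points then forces both $k>2$ and $p>k+2$, so the division into ranges disappears, along with the need to examine the connectivity of a union.

The methods are defined in Sec. 2, and the characterization is proved in Sec. 3. In Sec. 4 the inequalities from that proof are used to recover Day's results on the cardinality of specious clusters.

## 2. FLAT CLUSTER METHODS BASED ON CONNECTIVITY

The notation follows [6]. For $G,H\in\mathcal G(P)$, write $G\leqslant H$ when every line of $G$ is a line of $H$. For $Q\subseteq P$, write $\langle G|Q\rangle$ for the subgraph induced by $Q$, and $\langle G|Q\rangle_s$ for that subgraph with the other points of $P$ restored as isolated points. A set is *complete* in a graph if its points are pairwise adjacent, and a *clique* is a maximal complete set.

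Table 1 lists the four graph properties under discussion. One symbol will serve both for a property and for the method that it defines.

**TABLE 1.** Properties Defining the Methods

| $\rho$ | A graph has property $\rho$ when |
|---|---|
| $\delta_k$ | it is connected and every point has degree at least $k$ |
| $\lambda_k$ | every two points are joined by $k$ line-disjoint paths |
| $\kappa_k$ | every two points are joined by $k$ internally point-disjoint paths |
| $B_k$ | it has at least $k+2$ points and at most one nonadjacent pair |

Each of these properties satisfies the following conditions.

(C1) Joining two nonadjacent points of a graph preserves property $\rho$.

(C2) A noncomplete graph with property $\rho$ has minimum degree at least $k$, and hence has at least $k+2$ points.

(C3) The complete graph on $k+2$ points with one line deleted has property $\rho$.

Conditions (C1) and (C2) are immediate from the table, as is (C3) for $B_k$. For the other cases of (C3), note that any two points of the complete graph on $k+2$ points are joined by $k+1$ internally point-disjoint paths of length at most two, and that deleting a line destroys at most one of them.

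Let $\rho$ be any isomorphism-invariant graph property satisfying (C1)–(C3). Call a graph in $\mathcal G(P)$ *closed* if each of its induced subgraphs with property $\rho$ is complete. The complete graph on $P$ is closed. So is an intersection of closed graphs: a set that induces property $\rho$ in the intersection does so in each of the graphs, by (C1), and is therefore complete in each. Thus every $G\in\mathcal G(P)$ lies in a least closed graph $\underline\rho(G)$. The *flat cluster method* $\rho$ assigns to $G$ the set $\rho(G)$ of cliques of $\underline\rho(G)$, and these are the *clusters* of $G$.

For $B_k$ this is the definition used in [6]. For the other three properties Day requires instead that every maximal subgraph with property $\rho$ be complete. The requirements are equivalent, because every subgraph with property $\rho$ lies in a maximal one, and the maximal ones are induced by (C1).

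## 3. AUTHENTIC AND SPECIOUS CLUSTERS

A cluster $Q\in\rho(G)$ is *authentic* in $G$ if $Q\in\rho(\langle G|Q\rangle_s)$, and *specious* if not. The method $\rho$ is *authentic* if no graph in $\mathcal G(P)$ has a specious cluster.

**THEOREM 1** (Day [6], for the properties in Table 1)

*Let $|P|=p\geqslant2$, let $k$ be a positive integer, and let $\rho$ be $\delta_k$, $\lambda_k$, $\kappa_k$, $B_k$, or any other graph property satisfying* (C1)–(C3). *The flat cluster method $\rho$ on $P$ is authentic if and only if $k\leqslant2$ or $p\leqslant k+2$.*

*Proof.* Suppose that $Q$ is specious in $G$, and put
$$H=\underline\rho(G),\qquad F=\underline\rho(\langle G|Q\rangle_s).$$
Since $F\leqslant H$, and $Q$ is a clique of $H$ but not of $F$, the set $Q$ is not complete in $F$. Let $J$ be the graph that agrees with $F$ on pairs inside $Q$ and with $H$ on all other pairs. Then $G\leqslant J\leqslant H$ and $J\neq H$, so $J$ is not closed. Hence some $\langle J|S\rangle$ has property $\rho$ and is not complete.

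By (C2), $|S|\geqslant k+2$. By (C1), $S$ is complete in the closed graph $H$, so a line missing from $\langle J|S\rangle$ has both endpoints in $S\cap Q$. Also $S\not\subseteq Q$, since inside $Q$ the graph $J$ agrees with the closed graph $F$.

Choose $z\in S\setminus Q$. As $Q$ is a clique of $H$, some $w\in Q$ is not adjacent to $z$ in $H$; in particular $w\notin S$. If $S\cap Q$ contained $k$ points, they would induce with $w$ and $z$ the graph of (C3), which is impossible in the closed graph $H$. Therefore
$$2\leqslant|S\cap Q|<k\qquad\text{and}\qquad k+2\leqslant|S|<p. \tag{1}$$
Thus $k>2$ and $p>k+2$.

Conversely, let $k>2$ and $p>k+2$; the following example is Day's. Choose a set $S\subset P$ of $k+2$ points, distinct points $s,t\in S$, and a point $u\in P\setminus S$. Let the lines of $H\in\mathcal G(P)$ be $us$, $ut$, and all pairs inside $S$, and let $G=H-st$. In $H$ the set $S$ is complete and all other points have degree less than $k$, so $H$ is closed by (C2). By (C3), $G$ is not closed. Hence $\underline\rho(G)=H$, and $Q=\{s,t,u\}$ is a cluster of $G$. All degrees in $\langle G|Q\rangle_s$ are less than $k$, so this graph is closed by (C2). It lacks the line $st$, and therefore $Q$ is specious. ∎

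The bound $|S\cap Q|<k$ is the familiar overlap restriction of the $B_k$ methods [8], here rederived from (C3).

## 4. CARDINALITY OF SPECIOUS CLUSTERS

The proof of the characterization is complete, but (1) contains further information. Day observed that a specious cluster of $\kappa_k$ or $B_k$ has at most $p-3$ points [6, Sec. 4]. The same bound holds for every method covered by Theorem 1.

**THEOREM 2**

*If $\rho$ satisfies* (C1)–(C3) *and $Q\in\rho(G)$ is specious in $G\in\mathcal G(P)$, then $3\leqslant|Q|\leqslant p-3$.*

*Proof.* Take $S$ and $w$ as in the first part of the proof of Theorem 1. By (1), $Q$ contains at least two points of $S$ besides the point $w\notin S$, and $|S\setminus Q|\geqslant(k+2)-(k-1)=3$. ∎

Day's test for individual clusters of $\delta_k$ and $\lambda_k$ follows from the same set $S$. Here, and only here, I use the line form of Menger's theorem [7]: two distinct points are joined by $k$ line-disjoint paths if and only if they cannot be separated by deleting fewer than $k$ lines.

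**THEOREM 3** (Day [6, Theorem 3])

*Let $\rho$ be $\delta_k$ or $\lambda_k$, and let $G\in\mathcal G(P)$. A cluster $Q\in\rho(G)$ is specious in $G$ if and only if $|Q|\leqslant k$ and $Q$ is not complete in $G$.*

*Proof.* If $|Q|\leqslant k$, then $\langle G|Q\rangle_s$ is closed by (C2). If in addition $Q$ is not complete in $G$, it is not a clique of this graph, and so it is specious.

Conversely, let $Q$ be specious, and take $F$, $H$, $S$, $w$, and $z$ as in the first part of the proof of Theorem 1. Since $Q$ is not complete in $F$, it is not complete in $G$. Suppose that $|Q|>k$. Then $Q$ and $S$ are intersecting complete sets of $H$, each with more than $k$ points. Deleting fewer than $k$ lines leaves each of them connected, and hence leaves their union connected. Thus $\langle H|Q\cup S\rangle$ has property $\lambda_k$, and consequently property $\delta_k$. This contradicts the fact that $H$ is closed, because $w$ and $z$ are not adjacent. ∎

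## REFERENCES

1. V. Agdur, A classification of overlapping clustering schemes for hypergraphs, arXiv:2404.03332 (2024).

2. J. Balogh, B. Bollobás, and R. Morris, Graph bootstrap percolation, *Random Struct. Algorithms* **41**, 413–440 (2012).

3. G. Carlsson and F. Mémoli, Classifying clustering schemes, *Found. Comput. Math.* **13**, 221–252 (2013).

4. J. Culbertson, D. P. Guralnik, J. Hansen, and P. F. Stiller, Consistency constraints for overlapping data clustering, arXiv:1608.04331 (2016).

5. W. H. E. Day, Flat cluster methods based on authentic indicator families, Tech. Rep. CS 76011, Dept. of Comput. Sci., South. Methodist Univ., Dallas, Texas, Aug. 1976.

6. W. H. E. Day, Validity of clusters formed by graph-theoretic cluster methods, *Math. Biosci.* **36**, 299–317 (1977).

7. F. Harary, *Graph Theory*, Addison-Wesley, Reading, Mass., 1969, Chapter 5.

8. N. Jardine and R. Sibson, *Mathematical Taxonomy*, Wiley, London, 1971.

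9. B. Kolesnik, Sharp threshold for $K_4$-percolation, arXiv:1705.08882 (2017).

10. R. Sibson, A model for taxonomy. II, *Math. Biosci.* **6**, 405–430 (1970).
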